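# The Statistical Price of Least Squares for Nearly Critical Space-Time Hawkes Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast solvers for space-time Hawkes processes replace the likelihood by a least-squares loss whose data-dependent terms can be precomputed. We determine the statistical cost of this substitution as the branching ratio $\alpha$ tends to one. The setting is a stationary, well-specified, univariate process in the plane, with a bounded and smoothly parametrized kernel of finite support. The answer is governed by an explicit rescaling $\kappa$ of the mean event rate. For every such kernel and every baseline, the efficiency of least squares for the kernel parameters is $\kappa/\{(\kappa+2)(1-e^{-\kappa})\}+o(1)$, hence at least $1/2$ in the limit. When the mean rate exceeds a constant, no estimating equation with linear instruments does asymptotically better. There is also a sharp transition at $\kappa\sim\log(1/(1-\alpha))$. Below it the efficiency for the baseline tends to zero, and above it least squares is asymptotically efficient for all parameters. For bounded $\kappa$, a parameter-free weighting by local event counts restores full efficiency. The proofs rest on a limit law for the local intensity and on an asymptotic identity between Fisher information and occupied volume.

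## 1 Introduction

Space-time Hawkes processes describe earthquakes, infections and other events that trigger further events nearby. Their likelihood is expensive to optimize for general kernels. Siviero et al. [17], extending the temporal method of [18], avoid this cost by combining finite-support kernels, a grid and the $\ell_2$ loss. The data then enter only through precomputed counts of events and of pairs of events. They split the error of their estimator into a discretization term and a statistical term. They bound the first and examine the second by simulation only. The second term persists on arbitrarily fine grids, so it decides how much accuracy is exchanged for speed.

For temporal processes, Bacry et al. [1] observe that least squares is much faster and slightly less accurate than maximum likelihood. Central limit theorems are given in [3, 15]. Davis and Kresin [3] also express the loss of efficiency as a projection residual, which they evaluate numerically. To our knowledge, the size of this loss has not been determined for space-time models. The question matters most near criticality, where almost all events are triggered and the intensity is very uneven.

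Here we solve it in that regime, for univariate planar processes with bounded kernels of finite support. The limits are universal. For example, if the mean rate stays bounded, the efficiencies of least squares for the baseline, the branching ratio and the kernel parameters converge to
$$0,\qquad \tfrac23,\qquad \tfrac12 .$$
The kernel need not be separable, isotropic or centered. We also treat growing mean rates, show that other linear instruments cannot improve on the kernel estimate once the rate exceeds a constant, and construct an efficient weighted loss for rates of at most logarithmic order.

Three ingredients are used. First, we compute the Laplace transform of the local intensity, uniformly up to infinite argument. Second, a Harnack-type inequality under exponential tilting shows that the information on the kernel is proportional to the volume within range of some event. Third, a single identity gives the variance of every linear estimating equation, whatever its range.

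The first ingredient has known relatives. The logarithmic scale and the exponential law of planar clumps go back to Fleischman [4] and were developed by Klenke [10] for Markov branching systems. Lalley and Zheng [11] obtained orders of magnitude for lattice occupation statistics. Theorem 1 is the version needed for general space-time kernels. Macroscopic limits of nearly unstable Hawkes processes appear in [8] for time and in [5] for space-time, whereas inference on a finite-support kernel depends on the microscopic scale. For heavy-tailed temporal processes, Herrera-Marín [7] relates the information on the baseline to cluster transforms, as we do in Theorem 2(ii).

Section 2 sets out the model and the notion of efficiency. Section 3 states and discusses the results, and Section 4 lists their limits. All proofs are in Appendix A.

## 2 Planar Hawkes processes near criticality - background and framework

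Write $u=(x,t)\in\mathbb R^2\times\mathbb R$ and $B=[-W,W]^2\times(0,W]$. Let $N$ be the stationary Hawkes process with intensity
$$\lambda_\theta(u)=\mu+\alpha\,(g_\eta*N)(u),\qquad \theta=(\mu,\alpha,\eta),$$
where $\mu>0$, $\alpha\in[1/2,1)$ and $\eta\in\mathbb R^d$. It is a Poisson superposition of clusters [6]. Immigrants arrive at rate $\mu$, and an event at $v$ has Poisson offspring with intensity $\alpha g_\eta(\cdot-v)$. At the true parameter we write $\lambda$, $g$ and $\dot g=\nabla_\eta g_\eta$. A random field written without argument is evaluated at the origin.

**Assumption 1.** *For $\eta$ near its true value, $g_\eta$ is a probability density vanishing outside $B$. The map $\eta\mapsto g_\eta(u)$ is $C^3$, with derivatives of orders $0$ to $3$ bounded uniformly in $u$ and $\eta$. The coordinates of $\dot g$ are linearly independent in $L^2$.*

This assumption is in force throughout. It covers the truncated Gaussian, power-law and exponential kernels of [17], and Kumaraswamy kernels with both exponents above one.

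**Estimators and efficiency.** Let $\mathcal O$ be a space-time box of volume $V$. We observe $N$ on $\mathcal O\cup(\mathcal O-B)$. The $\ell_2$ loss is
$$\mathcal L(\theta)=\int_{\mathcal O}\lambda_\theta^2\,du-2\int_{\mathcal O}\lambda_\theta\,dN .\tag{1}$$
Put $Z=\nabla_\theta\lambda_\theta=(1,\ g*N,\ \alpha\dot g*N)$. A stationary predictable vector field $U$, called an instrument, defines the equation $\int_{\mathcal O}U\,(dN-\lambda_\theta du)=0$. Its asymptotic covariance per unit volume is
$$\Sigma_U=\mathbb E[UZ^\top]^{-1}\,\mathbb E[\lambda UU^\top]\,\mathbb E[ZU^\top]^{-1}.$$
Least squares corresponds to $U=Z$, and we write $\Sigma=\Sigma_Z$. Maximum likelihood [14, 16] corresponds to $U=Z/\lambda$ and has covariance $I^{-1}$, where $I=\mathbb E[ZZ^\top/\lambda]$ is the Fisher information. The Cauchy–Schwarz inequality gives $\Sigma_U\ge I^{-1}$. The *efficiency* of least squares for $z^\top\theta$ is
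$$e(z)=\frac{z^\top I^{-1}z}{z^\top\Sigma z}\in(0,1].$$
We write $e_\mu$ and $e_\alpha$ for the first two coordinates, and $e_\eta(y)=e((0,0,y))$ for $y\ne0$.

**Scales.** Let $(\xi,\tau)$ have density $g$. Put $m=\mathbb E\tau$ and $\Gamma=\operatorname{Cov}(\xi-\tau\,\mathbb E\xi/m)$, and define
$$\varepsilon=1-\alpha,\quad \ell=\log\frac1\varepsilon,\quad \Lambda=\frac\mu\varepsilon,\quad c_g=\frac1{4\pi m\sqrt{\det\Gamma}},\quad L=c_g\ell,\quad \kappa=\frac{2\Lambda}{L}.$$
Thus $\Lambda$ is the mean event rate. With $\mathcal F$ the Fourier transform, set
$$J=\frac1{(2\pi)^3}\int_{\mathbb R^3}\frac{\mathcal F\dot g\,(\mathcal F\dot g)^*}{|1-\mathcal Fg|^2}.$$
This matrix is finite and positive definite by Lemma 2.

In all limits $\alpha\to1$, the kernel is fixed and $\mu$ may vary arbitrarily with $\alpha$, unless a restriction is stated. For positive definite matrices, $P\sim Q$ means $Q^{-1/2}PQ^{-1/2}\to\mathrm{Id}$.

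## 3 The efficiency of least squares in nearly critical space-time models

### 3.1 The local structure of the process - Key components

**Theorem 1 (local law).** *Let $\chi$ be a bounded probability density on $B$, and $\Phi_\chi(s)=-\log\mathbb E e^{-s\,\chi*N}$. As $\alpha\to1$, uniformly in $\mu>0$ and $s>0$,*
$$\Phi_\chi(s)\sim\kappa\,\frac{sL}{2+sL}.$$
*In particular, $-\log\mathbb P(\chi*N=0)\sim\kappa$.*

If $\kappa\to\kappa_0\in(0,\infty)$, then $2\lambda/L$ converges in law to a sum of a $\mathrm{Poisson}(\kappa_0)$ number of independent standard exponential variables. A fraction $e^{-\kappa_0}$ of space-time is then *vacant*, that is, out of range of every event. On the remaining *occupied* part, the intensity is of order $\ell$.

**Theorem 2 (information and occupied volume).** *Let $\alpha\to1$.*

*(i) Uniformly in $\mu>0$, $\ I_{\eta\eta}\sim(1-e^{-\kappa})J$.*

*(ii) If $\limsup\kappa/\ell<1$, then $I\sim\operatorname{diag}\big(I_{\mu\mu},\ \Lambda,\ (1-e^{-\kappa})J\big)$ and $\mu I_{\mu\mu}=e^{-\kappa+o(1+\kappa)}$.*

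Each unit of occupied volume thus carries the information $J$ on the kernel. When $\kappa\to0$, a region containing $n$ events on average carries about $2nJ/L$. The effective sample size is of order $n/\ell$ instead of $n$.

### 3.2 On the price of the $\ell_2$ loss - exact asymptotics

**Theorem 3 (efficiency of least squares).** *As $\alpha\to1$, uniformly in $\mu>0$,*
$$\Sigma_{\mu\mu}\sim\frac{\Lambda(1+\kappa)}2,\qquad \Sigma_{\alpha\alpha}\sim\frac{3+\kappa}{2\Lambda},\qquad \Sigma_{\eta\eta}\sim\Big(1+\frac2\kappa\Big)J^{-1}.\tag{2}$$

*(i) Uniformly in $\mu>0$ and $y\ne0$,*
$$e_\eta(y)=\frac{\kappa}{(\kappa+2)(1-e^{-\kappa})}+o(1).$$
*Moreover, $e_\eta(y)$ is bounded away from zero over all $\mu>0$, $\alpha\in[1/2,1)$ and $y\ne0$.*

*(ii) If $\limsup\kappa/\ell<1$, then*
$$e_\alpha\sim\frac2{3+\kappa},\qquad e_\mu=\frac{2\varepsilon}{1+\kappa}\,e^{\kappa+o(1+\kappa)}\to0 .$$

*(iii) If $\liminf\kappa/\ell>1$, then $\Sigma\sim I^{-1}$.*

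The function in (i) increases from $1/2$ to $1$, since its reciprocal has derivative $2\kappa^{-2}e^{-\kappa}(1+\kappa+\kappa^2/2-e^\kappa)<0$. The limiting efficiencies are as follows.

| Regime | Baseline | Branching ratio | Kernel |
|---|---|---|---|
| $\kappa\to0$ | $0$ | $2/3$ | $1/2$ |
| $\kappa\to\kappa_0\in(0,\infty)$ | $0$ | $\frac{2}{3+\kappa_0}$ | $\frac{\kappa_0}{(\kappa_0+2)(1-e^{-\kappa_0})}$ |
| $\kappa\to\infty$, $\limsup\kappa/\ell<1$ | $0$ | $0$ | $1$ |
| $\liminf\kappa/\ell>1$ | $1$ | $1$ | $1$ |

The transition occurs at the mean rate $\Lambda\sim c_g\ell^2/2$. An event in a vacant region must be an immigrant, and the likelihood uses such events to measure $\mu$ directly. They dominate the information on $\mu$ until the vacant fraction $e^{-\kappa}$ falls to about $\varepsilon$.

One might hope to recover the missing information on the kernel by weighting pairs of events differently, or by using more distant pairs. Call $H$ a *linear instrument* if $H=c+k*N$, where $k$ is bounded, integrable and vanishes for $t\le0$. Both $c$ and $k$ may depend on the true parameter, and $k$ may have unbounded support. If all coordinates of $U$ are linear, then $z^\top\Sigma_Uz=\mathbb E[\lambda H^2]$ for the linear instrument $H=z^\top\mathbb E[UZ^\top]^{-1}U$, which satisfies $\mathbb E[HZ]=z$.

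**Theorem 4 (no linear instrument does better).** *There is $\Lambda_0$, depending only on the kernel, with the following property. If $\alpha\to1$ with $\Lambda\ge\Lambda_0$, then for every $z=(0,0,y)\neq0$,*
$$\inf\big\{\mathbb E[\lambda H^2]:\ H\text{ linear},\ \mathbb E[HZ]=z\big\}\sim z^\top\Sigma z .$$

### 3.3 Efficient inference with a count-weighted loss

A simple nonlinear instrument removes the loss. Let $\bar\lambda(u)=N(u-B)/|B|$ be the local event rate, and let $\mathcal O_0=\{u\in\mathcal O:\bar\lambda(u)=0\}$ be the vacant region. Estimate the baseline by $\tilde\mu=N(\mathcal O_0)/|\mathcal O_0|$. Then estimate $(\alpha,\eta)$ with the loss
$$\tilde{\mathcal L}(\alpha,\eta)=\int_{\mathcal O\setminus\mathcal O_0}\frac{\lambda_{(\tilde\mu,\alpha,\eta)}^2\,du-2\lambda_{(\tilde\mu,\alpha,\eta)}\,dN}{\bar\lambda}.\tag{3}$$
The corresponding instrument is
$$\tilde U=\big(\mu^{-1}\mathbf 1_{\bar\lambda=0},\ \ \mathbf 1_{\bar\lambda>0}Z_\alpha/\bar\lambda,\ \ \mathbf 1_{\bar\lambda>0}Z_\eta/\bar\lambda\big).$$
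Inverse-population weights were used by Wei and Winnicki [19] for branching processes with immigration. Here they require no pilot estimate. The loss (3) is a quadratic functional of $\alpha g_\eta$ whose coefficients are computed once. These coefficients do, however, lack the translation structure that [17] uses to accelerate its precomputations.

**Theorem 5.** *Let $\alpha\to1$ with $\kappa$ bounded.*

*(i) $\Sigma_{\tilde U}\sim I^{-1}$.*

*(ii) Suppose also that $\Lambda$ is bounded away from zero, that the sides of $\mathcal O$ are at least $1$, and that $\varepsilon\ge V^{-1/2+\delta}$ for some $\delta\in(0,1/2)$. With probability tending to one, each of the losses (1) and (3) has exactly one stationary point within distance $V^{-1/4}$ of the true value, and it is a local minimum. The resulting estimators $\hat\theta$ and $\tilde\theta$ satisfy*
$$\sqrt V\,\Sigma^{-1/2}(\hat\theta-\theta)\Rightarrow\mathcal N(0,\mathrm{Id}),\qquad \sqrt V\,I^{1/2}(\tilde\theta-\theta)\Rightarrow\mathcal N(0,\mathrm{Id}).$$

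*The assertions on $\hat\theta$ also hold when $\theta$ is fixed and $V\to\infty$.*

In this range, the efficiencies of Theorem 3 therefore compare two actual estimators in a joint limit. The standard error for $\alpha$ is of order $(\Lambda V)^{-1/2}$, so the condition on $V$ asks slightly more than that $\alpha$ be distinguishable from $1$.

## 4 Conclusion and perspectives

Near criticality, the $\ell_2$ loss asymptotically keeps at least half of the information on any planar kernel satisfying Assumption 1. This supports its use for fitting flexible kernels. Below the threshold $\Lambda\sim c_g\ell^2/2$ it keeps a vanishing fraction of the information on the baseline. For bounded $\kappa$, weighting by local counts repairs both defects.

The results concern the undiscretized loss and a well-specified univariate model. The large parameter is $\log(1/(1-\alpha))$, so the limits may be approached slowly. We have not treated $e_\mu$ and $e_\alpha$ in the window $\kappa/\ell\to1$, nor global optimization of the losses. Several event types, magnitudes and heavy-tailed kernels are natural next cases.

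## References

1. Bacry, E., Bompaire, M., Gaïffas, S., and Muzy, J.-F. Sparse and low-rank multivariate Hawkes processes. *J. Mach. Learn. Res.*, 21, 2020.
2. Bhattacharya, R. N. and Ranga Rao, R. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.
3. Davis, L. and Kresin, C. Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730, 2026.
4. Fleischman, J. Limiting distributions for branching random fields. *Trans. Amer. Math. Soc.*, 239, 1978.
5. Gao, F., Wang, Y., and Zhu, L. Hydrodynamic and stochastic limits of space-time Hawkes processes. arXiv:2610.31604, 2026.
6. Hawkes, A. G. and Oakes, D. A cluster process representation of a self-exciting process. *J. Appl. Probab.*, 11, 1974.
7. Herrera-Marín, M. Learning the exogenous rate but not the distance to criticality in nearly unstable heavy-tailed Hawkes processes. arXiv:2609.38268, 2026.
8. Jaisson, T. and Rosenbaum, M. Limit theorems for nearly unstable Hawkes processes. *Ann. Appl. Probab.*, 25, 2015.
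9. Jovanović, S., Hertz, J., and Rotter, S. Cumulants of Hawkes point processes. *Phys. Rev. E*, 91, 2015.
10. Klenke, A. Multiple scale analysis of clusters in spatial branching models. *Ann. Probab.*, 25, 1997.
11. Lalley, S. P. and Zheng, X. Occupation statistics of critical branching random walks in two or higher dimensions. *Ann. Probab.*, 39, 2011.
12. Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
13. Marinelli, C. and Röckner, M. On maximal inequalities for purely discontinuous martingales in infinite dimensions. *Séminaire de Probabilités XLVI*, 2014.
14. Ogata, Y. The asymptotic behaviour of maximum likelihood estimators for stationary point processes. *Ann. Inst. Statist. Math.*, 30, 1978.
15. Poignard, B. and Potiron, Y. Parametric estimation of Hawkes processes based on ordinary least squares. arXiv:2609.03696, 2026.
16. Rathbun, S. L. Asymptotic properties of the maximum likelihood estimator for spatio-temporal point processes. *J. Statist. Plann. Inference*, 51, 1996.
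17. Siviero, E., Staerman, G., Clémençon, S., and Moreau, T. Flexible parametric inference for space-time Hawkes processes. arXiv:2406.06849, 2024.
18. Staerman, G., Allain, C., Gramfort, A., and Moreau, T. FaDIn: Fast discretized inference for Hawkes processes with general parametric kernels. *ICML*, 2023.
19. Wei, C. Z. and Winnicki, J. Estimation of the means in the branching process with immigration. *Ann. Statist.*, 18, 1990.

## A Technical details

Positive constants $c,C$ may depend on the kernel family and on fixed test functions, but never on $\mu$, $\alpha$ or $s$. The shear $(x,t)\mapsto(x-t\,\mathbb E\xi/m,\,t)$ preserves volume, time and the quantities $\Sigma$, $I$, $J$, $\kappa$. We therefore assume $\mathbb E\xi=0$, with $B$ now a parallelepiped in $\mathbb R^2\times(0,W]$.

The norm and inner product of $L^2(\mathbb R^3)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Lags $u=(x,t)$ and $v=(x_v,t_v)$ have nonnegative time coordinates. We set
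$$h=\alpha g,\quad \psi=\sum_{n\ge1}h^{*n},\quad \psi_v=\psi(\cdot-v),\quad D_v=\psi_v-\psi,\quad [u]=1+|x|^2+t,\quad \omega(u)=[u]^{1/10}.$$

### A.1 Resolvent estimates

**Lemma 1.** *Uniformly in $\alpha\in[1/2,1]$:*

*(a) $\sup_x\psi(x,t)\le C/(1+t)$, and $\int\psi(u)[u]^\gamma dx\le C(1+t)^\gamma$ for $\gamma\in[0,1]$.*

*(b) $|D_v(u)|\le C[v]^{1/4}t^{-5/4}$ if $t\ge2(1+t_v)$.*

*(c) $\int\psi(x,t)^2dx=c_g\alpha^{2t/m}/t+O(t^{-5/4})$ for $t\ge1$. Hence $\|\psi\|^2=L+O(1)$ for $\alpha<1$.*

*Proof.* Let $(\Xi_n,T_n)$ be the random walk with step density $g$. Then $g^{*n}(u)\le C\,\mathbb P((\Xi_{n-1},T_{n-1})\in u-B)$. Let $\rho$ be the first $n\ge0$ with $T_n\ge t-W$. By the strong Markov property, the number of $n$ with $T_n\in[t-W,t)$ has moments of all orders bounded in $t$. Wald's identities give $\mathbb E|\Xi_\rho|^2=\operatorname{tr}\Gamma\cdot\mathbb E\rho\le C(1+t)$. Since steps are bounded, we obtain $\psi\le C$ and the integral bound in (a) for $\gamma=0,1$. Hölder's inequality gives the other $\gamma$.

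Let $\psi^\circ(\cdot,t)$ be $m^{-1}\alpha^{t/m}$ times the $\mathcal N(0,t\Gamma/m)$ density. We claim that
$$\sup_x|\psi(x,t)-\psi^\circ(x,t)|\le Ct^{-5/4},\qquad t\ge1.\tag{4}$$
It suffices to take $t$ large. By Hoeffding's inequality, the terms with $|n-t/m|>t^{5/8}$ contribute $O(t^{-2})$.

For the other terms we use the local limit theorem [2, Theorem 19.2]. For a bounded density on $\mathbb R^3$ with a third moment, it says that $g^{*n}$ differs uniformly by $O(n^{-2})$ from the Gaussian density with the same mean and covariance. Replacing $n$ by $t/m$ in that covariance and in $\alpha^n$ costs $O(t^{-15/8})$ per term, because $\alpha^r|\log\alpha|\le1/r$. The total cost is $O(t^{-5/4})$. Up to negligible Gaussian tails, what remains is a Riemann sum of mesh $m$ in the time coordinate of a Gaussian density. This density is unimodal in that coordinate, with maximum $O(t^{-3/2})$. So the sum equals $\psi^\circ+O(t^{-3/2})$, which proves (4).

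The supremum bound in (a) and statement (c) follow. For (b), use (4) together with $\psi^\circ\le C/t$, $|\nabla_x\psi^\circ|\le Ct^{-3/2}$ and $|\partial_t\psi^\circ|\le Ct^{-2}$. These bound the increment of $\psi^\circ$ by $Ct^{-1}\min\{1,([v]/t)^{1/2}\}$. ∎

Call $k$ *centered* if it is bounded, supported in $B$ and has integral zero. Put $b_k=k+\psi*k$, and $b=b_{\dot g}$.

**Lemma 2.** *We have*
$$\int|D_v|\psi\omega\le C\omega(v),\qquad \int D_v^2\,\omega\le C\omega(v)^2,\qquad \|D_v\|^2\le C\log(2[v]).$$
*For centered $k$, $\int|b_k|(\psi+|b_k|)\omega^2\le C$. Finally, $\int bb^\top\to J$ as $\alpha\to1$, and $J$ is positive definite.*

*Proof.* On $t\ge2[v]$, bound one factor $|D_v|$ by Lemma 1(b) and integrate the rest in $x$ by Lemma 1(a). This region contributes at most $C\omega(v)$ to the first two integrals and $C$ to the third.

On $t<2[v]$ we have $\int(\psi+\psi_v)\omega\,dx\le C\omega(v)$. The supremum bounds on $\psi$ and $\psi_v$ then give contributions $C\omega(v)\log(2[v])$ and $C\log(2[v])$ to the second and third integrals. For the first integral, the range $t\in[t_v,2t_v]$ contributes at most $C\omega(v)\int_{t_v}^{2t_v}dt/(1+t)\le C\omega(v)$. Outside that range $|D_v|\le C/(1+t)$, and the contribution is at most $C\int_0^{2[v]}(1+t)^{-9/10}dt\le C\omega(v)$.

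For centered $k$ we have $b_k=k+\int k(v)D_v\,dv$, so $|b_k|\le C(1+t)^{-5/4}$. Also $\int(\psi+|b_k|)\omega^2dx\le C(1+t)^{1/5}$. The stated bound follows.

As $\alpha\uparrow1$, $\psi$ increases to its value at $\alpha=1$. The same bounds and dominated convergence show that $b_k$ converges in $L^2$. Since $\mathcal Fb_k=\mathcal Fk/(1-\alpha\mathcal Fg)$, Plancherel's theorem identifies the limit $J$. It is positive definite because $|1-\mathcal Fg|\le2$. ∎

### A.2 Proof of Theorem 1

Let $Y$ be the contribution to $\chi*N(0)$ of a cluster rooted at $-v$. Put $w(v)=-\log\mathbb Ee^{-sY}$ and $q=1-e^{-w}$. The branching property gives
$$w=s\chi+h*q,\qquad \Phi_\chi(s)=\mu\int q .$$
Jensen's inequality gives $w\le s(\chi+\psi*\chi)$. Put $\varphi=w-q$, so that $q^2/2\le\varphi\le w^2/2$, and
$$\nu=q-h*q=s\chi-\varphi .$$
Then $h*q=\psi*\nu$ and $\Phi_\chi(s)=\Lambda\int\nu$. For $T\ge W$ define the nonincreasing function $A(T)=\int_{t\le T}\nu$. It does not depend on $\mu$. We must show that, uniformly in $s$,
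$$1/A(\infty)\sim1/s+L/2.\tag{5}$$

**Step 1: basic bounds.** Put $\sigma=\min(s,1)$ and $\bar\psi=\mathbf 1_B+\psi*\mathbf 1_B$. The function $\bar\psi$ satisfies Lemma 1(a), and $\|\bar\psi\|^2\le C\ell$. Since $\nu\le\min(1,s\chi)\le C\sigma\mathbf 1_B$ and $\int\nu\ge0$, we have $q+h*q\le C\sigma\bar\psi$ and $\int|\nu|\le C\sigma$. For $t>W$ we have $w=h*q$, so $|\nu|\le C\sigma^2\bar\psi^2$ there. Hence
$$\int_{t_v\le T}[v]\,|\nu(v)|\,dv\le C\sigma T.\tag{6}$$
Moreover $A(\infty)\ge s-Cs^2\ell$, and $A(\infty)$ increases with $s$. Therefore
$$c\sigma/\ell\le c\min(s,1/\ell)\le A(T)\le C\sigma.\tag{7}$$

Let $f_T=\mathbf 1_{t>T}\,h*(q\mathbf 1_{t\le T})$, which is supported in $T<t\le T+W$. Integrating $\nu=q-h*q$ gives
$$A(T)=\varepsilon\int_{t\le T}q+\int f_T.\tag{8}$$
We have $w\mathbf 1_{t>T}\le f_T+h*(w\mathbf 1_{t>T})$, so $w\mathbf 1_{t>T}\le f_T+\psi*f_T$. Taking $T=t/2$ gives, for $t\ge4W$,
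$$\sup_xw\le \frac{CA(t/2)}t,\qquad \int w\,dx\le CA(t/2),\qquad -A'(t)=\int\varphi\,dx\le\frac{CA(t/2)^2}t.\tag{9}$$

**Step 2: $A$ becomes small.** Put $K=(\log\ell)^2$ and let $2W\le T\le e^{\ell-K}$. The first term of (8) is at most $C\sigma e^{-K}$, which is below $A(T)/2$ by (7) when $\alpha$ is close to one. So $q$ has mass at least $A(T)/2$ on the slab $T-W<t\le T$.

On this slab $\int|x|^2q\le CT$. By Markov's inequality, mass at least $A(T)/4$ lies in a subset of volume at most $CT/A(T)$. Cauchy–Schwarz and $\varphi\ge q^2/2$ give
$$A(T-W)-A(T)\ge cA(T)^3/T .$$
Summing over consecutive slabs below $e^{\sqrt\ell}$ yields $A(e^{\sqrt\ell})\le C\ell^{-1/6}$.

**Step 3: a differential equation in logarithmic time.** Let $a(y)=A(e^y)$. For $y\in[2\sqrt\ell,\ell-K]$, put $t=e^y$, $T=te^{-K}$ and $\bar a=a(y-2K)$. Step 2 gives $\bar a\le C\ell^{-1/6}$. From $w=\psi*\nu$ at $u=(x,t)$,
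$$w(u)-A(T)\psi(u)=\int_{t_v\le T}D_v(u)\nu(v)\,dv-\int_{T<t_v<t}\psi(u-v)\varphi(v)\,dv .$$
By Lemma 1(b), (6) and Hölder's inequality, the first integral is $O(\sigma e^{-K/4}/t)$.

By (9), $A(T)-A(t)\le CK\bar a^2$. So the part $t_v\le t/2$ of the second integral is $O(K\bar a^2/t)$. On $t_v>t/2$ we have $\varphi\le C\bar a^2/t^2$, and that part is $O(\bar a^2/t)$. Using (7),
$$\sup_x|w-a(y)\psi|\le Ct^{-1}\big(\sigma e^{-K/4}+K\bar a^2\big)=o(\bar a/t).$$
Now $\varphi\sim w^2/2$ and $\alpha^{2t/m}\to1$ uniformly in this range. With (9) and Lemma 1(c), we obtain, uniformly in $s$ and almost every $y$,
$$-a'(y)=t\int\varphi\,dx=\tfrac12c_g\,a(y)^2+o(\bar a^2).$$

Call $y$ *good* if $\bar a\le2a(y)$. At good points $(1/a)'=c_g/2+o(1)$, and $(1/a)'\ge0$ everywhere. By (7), $\sup a/\inf a\le C\ell$. Telescoping gives $\int\log\{a(y-2K)/a(y)\}\,dy\le CK\log\ell$, so the points that are not good have measure $o(\ell)$. Hence, for all $s$,
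$$1/A(\infty)\ge(1-o(1))L/2.\tag{10}$$

**Step 4: conclusion.** Let $s\le\ell^{-3/4}$. We use $\varphi\le Cs^2\bar\psi^2$ with Lemma 1(a) and (c). Both $a(y-2K)-a(y)$ and $a(\ell-K)-A(\infty)$ are at most $Cs^2K$, which is $o(A(\infty))$ by (7). In particular every $y$ is good. Also $a(2\sqrt\ell)=s-O(s^2\sqrt\ell)\sim s$. Integrating $(1/a)'$ proves (5).

For $s>\ell^{-3/4}$, monotonicity in $s$ gives $1/A(\infty)\le(1+o(1))(\ell^{3/4}+L/2)$. With (10), this proves (5) again. Letting $s\to\infty$ gives the vacancy probability. ∎

### A.3 Moments of linear instruments

Let $M(du)=N(du)-\lambda(u)du$. For bounded integrable $a$ vanishing on $t\le0$, write $M[a]=\int a(-u)M(du)$. Iterating $\lambda=\mu+h*\lambda+h*M$ gives the usual representations
$$\lambda=\Lambda+M[\psi],\qquad \lambda(-v)-\lambda=M[D_v],\qquad k*N=\Lambda\!\int k+M[k+\psi*k].$$
Thus $Z_\alpha=\Lambda+M[\psi]/\alpha$ and $Z_\eta=\alpha M[b]$. Every linear instrument has the form $H=c_0+M[a]$.

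We have $\mathbb E\,M[a]M[a']=\Lambda\langle a,a'\rangle$. The moment inequality for compensated jump measures (see [13]), followed by Jensen's inequality, gives for $j\ge1$
$$\mathbb E\,M[a]^{2j}\le C_j\Big\{\mathbb E\Big(\int a(v)^2\lambda(-v)dv\Big)^j+\Lambda\int a^{2j}\Big\}\le C_j\Big\{\|a\|^{2j}\mathbb E\lambda^j+\Lambda\int a^{2j}\Big\}.\tag{11}$$
In particular, all moments are finite. Put
$$R(v)=\langle\psi,\psi_v\rangle=\|\psi\|^2-\tfrac12\|D_v\|^2\in[0,\|\psi\|^2].$$

**Lemma 3.** *For $H=c_0+M[a]$, uniformly in $c_0$, $a$, $\mu$ and $\alpha$,*
$$\mathbb E[\lambda H^2]=\Lambda\Big\{(c_0+\langle a,\psi\rangle)^2+\int a^2(\Lambda+R)+O(\|a\|^2)\Big\}.$$
*Moreover, $\int\psi^2R\sim L^2/2$ and $\int bb^\top R\sim LJ$ as $\alpha\to1$.*

*Proof.* Itô's product formula gives the third moments (compare [9]):
$$\mathbb E\prod_{i=1}^3M[a_i]=\Lambda\int a_1a_2a_3+\Lambda\sum_{\rm cyclic}\int a_1(v)a_2(v)\langle a_3,\psi_v\rangle\,dv .$$
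Expanding $\lambda H^2$, we find
$$\frac{\mathbb E[\lambda H^2]}\Lambda=c_0^2+2c_0\langle a,\psi\rangle+\int a^2(\Lambda+R+\psi)+2\int a(v)\psi(v)\langle a,\psi_v\rangle\,dv .$$
Since $\psi$ is bounded, it suffices to show that
$$2\int a(v)\psi(v)\langle a,\psi_v\rangle\,dv=\langle a,\psi\rangle^2+O(\|a\|^2).\tag{12}$$
The left side minus $\langle a,\psi\rangle^2$ equals $2\iint_{t>t_v}a(v)\psi(v)D_v(u)a(u)\,du\,dv$. We show that the kernel $\psi(v)|D_v(u)|\mathbf 1_{t>t_v}$ is bounded on $L^2$.

On $t_v<t<2(1+t_v)$, it is at most $\psi(v)\{\psi(u-v)+\psi(u)\}$. By Lemma 1(a), its integrals in $u$ and in $v$ are both bounded, so Schur's test applies.

On $t\ge2(1+t_v)$, split into blocks $1+t_v\in[2^i,2^{i+1})$, $t\in[2^j,2^{j+1})$ with $j>i$. By Lemma 1(a) and (b), the squared Hilbert–Schmidt norm of a block is at most
$$C\int_{2^i}^{2^{i+1}}r^{-3/4}dr\int_{2^j}^{2^{j+1}}t^{-5/4}dt\le C2^{-(j-i)/4}.$$
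Young's inequality for sequences completes the proof of (12).

Taking $a=\psi$ in (12) gives $\int\psi^2R\sim L^2/2$. The last claim follows from Lemma 2 and the formula for $R$. ∎

### A.4 Proof of Theorem 2

The difficulty is the factor $1/\lambda$, which can be as large as $1/\mu$. We write it as $\int_0^\infty e^{-s\lambda}ds$ and use the following estimate.

**Lemma 4.** *There is $s_1\in(0,1]$ such that, for centered $k$, $X=k*N$, $0<s\le s_1$ and all $\mu,\alpha$,*
$$\big|\mathbb E[(X^2-\|b_k\|^2\lambda)e^{-s\lambda}]\big|\le C\sqrt s\,\mathbb E[\lambda e^{-s\lambda/2}],\qquad \mathbb E[\bar\lambda e^{-s\lambda}]\le C\,\mathbb E[\lambda e^{-s\lambda}].$$

*Proof.* Let $\mathbb P_s$ have density proportional to $e^{-s\lambda(0)}$. Take $w,q$ from A.2 with $s\chi$ replaced by $sh$, so that $q\le s\psi$. The weight factorizes over events. Tilting therefore multiplies both the immigration and the offspring intensities at $-v$ by $e^{-w(v)}$. Under $\mathbb P_s$, the intensity of $N$ at $-v$ is thus $(1-q(v))\lambda(-v)$. With $\tilde M$ the corresponding compensated measure,
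$$M[a]=\tilde M[a]-\int a(v)q(v)\lambda(-v)\,dv.\tag{13}$$

Let $r(v)=\mathbb E_s\lambda(-v)$ and $n(v)=(\mathbb E_s\lambda(-v)^2)^{1/2}$. Both are bounded functions of $v$, so $r^*=\sup r/\omega$ and $n^*=\sup n/\omega$ are finite. Apply (13) to $a=D_v$ and take means. Lemma 2 gives
$$|r(v)-r(0)|\le s\int|D_v|\psi r\le Cs\,r^*\omega(v).$$
Hence $r^*\le r(0)+Csr^*$. For $s_1$ small we obtain the Harnack-type bounds
$$r^*\le2r(0),\qquad |r(v)-r(0)|\le Cs\,r(0)\omega(v).$$
These imply $\mathbb E_s\bar\lambda\le|B|^{-1}\int_Br\le Cr(0)$, which is the second claim.

Taking $L^2(\mathbb P_s)$ norms instead of means gives
$$n(v)\le n(0)+\Big(\int D_v^2r\Big)^{1/2}+s\int|D_v|\psi n\le n(0)+C\big(\sqrt{r(0)}+sn^*\big)\omega(v).$$
So $n^*\le C(n(0)+\sqrt{r(0)})$ for $s_1$ small.

Finally apply (13) to $a=b_k$. By Lemma 2, the martingale term has second moment $\int b_k^2(1-q)r=(\|b_k\|^2+O(s))\,r(0)$, and the other term has $L^2(\mathbb P_s)$ norm at most $Csn^*$. Therefore
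$$\big|\mathbb E_sX^2-\|b_k\|^2r(0)\big|\le C\big(s\,r(0)+s\,n(0)\sqrt{r(0)}+s^2n(0)^2\big)\le C\sqrt s\,\mathbb E_s[\lambda+s\lambda^2].$$
Multiply by $\mathbb Ee^{-s\lambda}$ and use $s\lambda e^{-s\lambda/2}\le1$. ∎

**Proof of (i).** Let $k=y^\top\dot g$, $X=k*N$ and $p=1-e^{-\kappa}$. Taylor's formula gives $0\le g+\zeta^\top\dot g+C|\zeta|^2$ for small $\zeta$. Choosing $\zeta$ to be a small negative multiple of $\dot g$ shows that $|\dot g|^2\le Cg$. By Cauchy–Schwarz, $X^2/\lambda\le C\bar\lambda$.

Integrate the first bound of Lemma 4 over $(0,s)$ and over $(s,s_1)$, and apply its second bound to $\mathbb E[X^2e^{-s_1\lambda}/\lambda]$. For $s\le s_1$ this gives
$$\mathbb E\big[X^2(1-e^{-s\lambda})/\lambda\big]=\big(\|b_k\|^2+O(\sqrt s)\big)\,\mathbb E[1-e^{-s\lambda}],\tag{14}$$
$$\mathbb E\big[X^2e^{-s\lambda}/\lambda\big]\le C\,\mathbb E[e^{-s\lambda/2}-e^{-s_1\lambda}].\tag{15}$$

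Write $\Phi(s)=\Phi_g(\alpha s)$, so that $\mathbb Ee^{-s\lambda}=e^{-s\mu-\Phi(s)}$. Since $\mu=\varepsilon L\kappa/2=o(\kappa)$, Theorem 1 gives $s\mu+\Phi(s)\sim\kappa$ for fixed $s$. By concavity of $1-e^{-x}$, it follows that $\mathbb E[1-e^{-s\lambda}]\sim p$ uniformly in $\mu$. So (15) is $o(p)$ for fixed $s$. Letting $\alpha\to1$ and then $s\to0$ in (14) gives $\mathbb E[X^2/\lambda]/p\to y^\top Jy$.

**Proof of (ii).** Splitting $I_{\mu\mu}=\int_0^\infty e^{-s\mu-\Phi(s)}ds$ at $s=1$ gives
$$e^{-\Phi(\infty)}\le\mu I_{\mu\mu}\le\mu+e^{-\Phi(1)}.$$
When $\limsup\kappa/\ell<1$, we have $\Lambda\le C\ell^2$ and $\mu=o(e^{-\Phi(1)})$. This proves the formula for $I_{\mu\mu}$. It also shows that $\Lambda I_{\mu\mu}\ge\varepsilon^{-c}$ and $I_{\mu\mu}\to\infty$. Next, $\alpha^2I_{\alpha\alpha}=\Lambda-2\mu+\mu^2I_{\mu\mu}\sim\Lambda$.

It remains to see that the off-diagonal blocks are negligible. First, $0\le I_{\mu\alpha}\le1/\alpha=o(\sqrt{\Lambda I_{\mu\mu}})$. Second, split $1=(1-e^{-s_1\lambda})+e^{-s_1\lambda}$ and use Cauchy–Schwarz with (15):
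$$|\mathbb E[X/\lambda]|\le\sqrt{s_1\mathbb E[X^2/\lambda]}+\sqrt{I_{\mu\mu}\,\mathbb E[X^2e^{-s_1\lambda}/\lambda]}=o\big(\sqrt{pI_{\mu\mu}}\big).$$
Third, $\mathbb EX=0$ gives $I_{\alpha\eta}=-\mu I_{\mu\eta}/\alpha=o(\sqrt{p\Lambda})$, because $\mu^2I_{\mu\mu}\le\mu$. ∎

### A.5 Proof of Theorem 3

We have $z^\top\Sigma z=\mathbb E[\lambda H^2]$, where $H=c_0+M[a]$ is the unique element of the span of $Z$ with $\mathbb E[HZ]=z$. Here $a\in\operatorname{span}(\psi,b)$, and the constraint reads
$$z=\big(c_0,\ \ \Lambda c_0+\Lambda\langle a,\psi\rangle/\alpha,\ \ \alpha\Lambda\langle a,b\rangle\big).$$
Let $\tilde\psi$ be the component of $\psi$ orthogonal to the coordinates of $b$. By Lemma 2, $\langle\psi,b\rangle=O(1)$ and $\|\psi-\tilde\psi\|=O(1)$. So $\|\tilde\psi\|^2\sim L$ and $\int\tilde\psi^2(\Lambda+R)\sim\Lambda L+L^2/2$. We apply Lemma 3 three times.

- For $\mu$: $c_0=1$ and $a=-\alpha\tilde\psi/\|\tilde\psi\|^2$. Then $c_0+\langle a,\psi\rangle=\varepsilon$, and $\Sigma_{\mu\mu}\sim\Lambda(\Lambda/L+1/2)$.
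- For $\alpha$: $c_0=0$ and $a=\alpha\tilde\psi/(\Lambda\|\tilde\psi\|^2)$. Then $\Sigma_{\alpha\alpha}\sim\Lambda^{-1}(1+\Lambda/L+1/2)$.
- For $y^\top\eta$: $c_0=\langle a,\psi\rangle=0$ and $\Lambda a=y^\top J^{-1}b+o(|y|)$ in $L^2$. Then $y^\top\Sigma_{\eta\eta}y\sim(1+L/\Lambda)\,y^\top J^{-1}y$.

This proves (2). Part (ii) follows from Theorem 2(ii).

**Proof of (i).** By passing to subsequences, we may assume that $\kappa$ is bounded or tends to infinity. In the first case use Theorem 2(ii). In the second, $I_{\eta\eta}^{-1}\le(I^{-1})_{\eta\eta}\le\Sigma_{\eta\eta}$, and both outer terms tend to $J^{-1}$.

For the uniform lower bound it remains to treat $\alpha\le\alpha_1<1$. Since $\|k+\psi*k\|\ge\|k\|/2$ and $(g,\dot g)$ are linearly independent, the third case above has $\|a\|\le C|y|/\Lambda$. Lemma 3 gives $\Sigma_{\eta\eta}\le C(1+1/\Lambda)\mathrm{Id}$, with $C$ depending on $\alpha_1$. Equations (14) and (15) at $s=s_1$ give $I_{\eta\eta}\le C\min(1,\Lambda)\mathrm{Id}$. Together with $(I^{-1})_{\eta\eta}\ge I_{\eta\eta}^{-1}$, these prove the bound.

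**Proof of (iii).** We first show that
$$\mathbb E[(\lambda-\Lambda)^2/\lambda]\le(1+o(1))L.\tag{16}$$
Fix a small $\delta>0$. The event $\lambda\ge(1-\delta)\Lambda$ contributes at most $\|\psi\|^2/(1-\delta)$. On its complement, with $s_0=2\delta/L$,
$$1/\lambda\le e^{\delta(1-\delta)\kappa}\int_{s_0}^\infty e^{-s\lambda}ds .$$
Theorem 1 gives $\Phi(s_0)\sim\kappa\delta/(1+\delta)$ and $\Phi(1)\sim\kappa$. Splitting the integral at $s=1$, the complement contributes at most
$$\Lambda^2\big(e^{-\delta^3\kappa/3}+\mu^{-1}e^{-(1-2\delta)\kappa}\big)=\Lambda^2e^{-\delta^3\kappa/3}+\Lambda e^{\ell-(1-2\delta)\kappa}.$$
This tends to zero for $\delta$ small, because $\liminf\kappa/\ell>1$ and $\Lambda\le C\kappa^2$. So (16) holds.

On the span of $Z$, define a seminorm by
$$\mathcal Q(H)^2=\mathbb E[H^2(\lambda-\Lambda)^2/\lambda]=\mathbb E[\lambda H^2]+\Lambda^2\mathbb E[H^2/\lambda]-2\Lambda\mathbb EH^2 .$$
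We claim that $\mathcal Q(H)^2=o(\Lambda\mathbb EH^2)$ uniformly on this span. The normalized Gram matrix of $(1,\lambda-\Lambda,Z_\eta)$ has a positive definite limit, so it suffices to check these elements. Since $L=o(\Lambda)$, Lemma 3 gives $\mathbb E[\lambda H^2]\sim\Lambda\mathbb EH^2$ for each of them. The claim then follows from (16) for $1$ and $\lambda-\Lambda$, and from Theorem 2(i) for the coordinates of $Z_\eta$.

Finally, let $H=y^\top Z$ with $\mathbb E[HZ]=z$. Then $z^\top I^{-1}z\ge(z^\top y)^2/y^\top Iy=(\mathbb EH^2)^2/\mathbb E[H^2/\lambda]$. By the arithmetic-geometric mean inequality,
$$e(z)\ge\frac{(\mathbb EH^2)^2}{\mathbb E[H^2/\lambda]\,\mathbb E[\lambda H^2]}\ge\Big(1+\frac{\mathcal Q(H)^2}{2\Lambda\mathbb EH^2}\Big)^{-2}\to1$$
uniformly in $z$. ∎

### A.6 Proof of Theorem 4

The least-squares instrument is linear, which gives the upper bound. Conversely, let $H=c_0+M[a]$ satisfy $\mathbb E[HZ]=z$. By Lemma 3 there is $C_0$ with $\mathbb E[\lambda H^2]\ge\Lambda\int a^2(\Lambda-C_0+R)$. Take $\Lambda_0=2C_0+2$.

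Put $\beta=y^\top J^{-1}b$ and $j=y^\top J^{-1}y$. Then $\alpha\Lambda\langle a,\beta\rangle=j$ and $\|\beta\|^2\to j$. By Cauchy–Schwarz,
$$j^2\le\Lambda\,\mathbb E[\lambda H^2]\int\frac{\beta^2}{\Lambda-C_0+R}.$$
Where $\|D_v\|^2\le\sqrt L$, the ratio $(\Lambda+L)/(\Lambda-C_0+R(v))$ tends to one uniformly. Elsewhere this ratio is at most $2+L$, and Lemma 2 gives $\omega(v)\ge ce^{c\sqrt L}$. By Lemma 2 again, $\beta^2$ has mass $O(e^{-c\sqrt L})$ on that set. The integral is therefore $(1+o(1))j/(\Lambda+L)$. Hence $\mathbb E[\lambda H^2]\ge(1-o(1))(1+L/\Lambda)j$, uniformly in $H$, which matches (2). ∎

### A.7 Proof of Theorem 5

**Proof of (i).** By Theorem 2(ii), $I$ is comparable to its diagonal. It therefore suffices to prove, for each coordinate $i$,
$$\mathbb E[\lambda(\tilde U_i-Z_i/\lambda)^2]=o(I_{ii}).\tag{17}$$
Indeed, Cauchy–Schwarz then shows that $I^{-1/2}\mathbb E[\tilde UZ^\top]I^{-1/2}$ and $I^{-1/2}\mathbb E[\lambda\tilde U\tilde U^\top]I^{-1/2}$ tend to $\mathrm{Id}$.

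For the baseline, the left side of (17) is $I_{\mu\mu}-\mathbb P(\bar\lambda=0)/\mu$. This is $o(I_{\mu\mu})$ by Theorems 1 and 2.

For the other coordinates it is $\mathbb E[\varrho^2Z_i^2/\lambda;\ \bar\lambda>0]$, where $\varrho=|\lambda-\bar\lambda|/\bar\lambda$. We have $\varrho\le C$ there, since $\bar\lambda\ge1/|B|$ and $\lambda\le\mu+C\bar\lambda$. With the centered kernel $k=g-\mathbf 1_B/|B|$,
$$\lambda-\bar\lambda=M[b_k-\varepsilon\psi/\alpha],$$
so $\mathbb E(\lambda-\bar\lambda)^2\le C\Lambda$. Fix $\gamma\in(0,1/2)$. The event $E=\{|\lambda-\bar\lambda|>\gamma^2L\}$ has probability $o(\kappa)$. We distinguish three cases.

- On $\{\lambda>\gamma L\}\setminus E$ we have $\varrho\le2\gamma$, and the contribution is at most $4\gamma^2I_{ii}$.
- On $\{\lambda>\gamma L\}\cap E$ the contribution is at most $C(\gamma L)^{-1}\{\mathbb EZ_i^4\,\mathbb P(E)\}^{1/2}$ for a kernel coordinate, and at most $C\{\mathbb E\lambda^2\,\mathbb P(E)\}^{1/2}$ for $\alpha$. By (11), $\mathbb E|Z_\eta|^4+\mathbb E\lambda^2\le C\Lambda L$. The two contributions are thus $o(\kappa)$ and $o(\Lambda)$.
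- On $\{\lambda\le\gamma L\}$ the contribution for $\alpha$ is at most $C\gamma L\,\mathbb P(\bar\lambda>0)\le C\gamma\Lambda$. For a kernel coordinate, (15) with $s=1/(\gamma L)$ and Theorem 1 bound it by $C\{\mu+\Phi(s_1)-\Phi(s/2)\}\le C(\gamma+o(1))\kappa$.

Since $I_{\alpha\alpha}\sim\Lambda$ and $I_{\eta\eta}$ is of order $\kappa$, letting $\gamma\to0$ proves (17).

**Proof of (ii).** The symbol $\tilde O$ hides powers of $1+\ell$. Note that $\ell\le\log V$ for large $V$. Using (11) and doubling $j$, every moment of $\lambda$ and of $\bar\lambda$ is $\tilde O(1)$.

*Averages.* Let $F(u)$ be a stationary function of the events in $u-B$, with $|F|\le C(1+\bar\lambda)^j$. We claim that, for some $\gamma>0$,
$$V^{-1}\int_{\mathcal O}F\,du=\mathbb EF+O_{\mathbb P}(V^{-\gamma}).\tag{18}$$
Replace $F$ by $F\mathbf 1\{\bar\lambda\le V^{\delta/(2j)}\}$, at an $L^1$ cost of $\tilde O(V^{-\delta/(2j)})$. Adding one cluster $\mathcal C$ then changes the integral by at most $CV^{\delta/2}\mathcal C(\mathcal O-B)$.

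The Poincaré inequality [12, Theorem 18.7] bounds the variance of a Poisson functional by the integral of its mean squared add-one differences. Applied to the Poisson process of clusters, it bounds the variance of the truncated integral by
$$CV^\delta\operatorname{Var}N(\mathcal O-B)\le CV^{1+\delta}\Lambda/\varepsilon^2=\tilde O(V^{2-\delta}).$$
Here we used the martingale representation and $1+\int\psi=1/\varepsilon$. This proves (18). The isometry also gives $V^{-1}\int_{\mathcal O}F\,dM=\tilde O_{\mathbb P}(V^{-1/2})$.

*Least squares.* Put $G=\mathbb E[ZZ^\top]$ and $\Omega=\mathbb E[\lambda ZZ^\top]$. These matrices and their inverses are $\tilde O(1)$. For $G^{-1}$, this follows from $\mathbb EH^2=c_0^2+\Lambda\|a\|^2$. For $\Omega^{-1}$, it follows from Lemma 3 and the bound $\int a^2R\ge cL\|a\|^2$ on $\operatorname{span}(\psi,b)$, which holds because $\int\psi bR=O(L)$. For fixed $\theta$, both matrices are simply positive definite.

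By (18), the Hessian of $\mathcal L/(2V)$ at $\theta$ is $G+O_{\mathbb P}(V^{-\gamma})$. Its third derivatives are $\tilde O_{\mathbb P}(1)$ near $\theta$. Its gradient at $\theta$ is $-V^{-1}\int_{\mathcal O}Z\,dM=\tilde O_{\mathbb P}(V^{-1/2})$. With probability tending to one, the loss is therefore strictly convex on the ball of radius $V^{-1/4}$ and has an interior minimizer, which satisfies
$$\hat\theta-\theta=G^{-1}V^{-1}\int_{\mathcal O}Z\,dM+O_{\mathbb P}(V^{-1/2-\gamma'})$$
for some $\gamma'>0$. The bracket of the martingale $(V\Omega)^{-1/2}\int_{\mathcal O}Z\,dM$ tends to $\mathrm{Id}$ by (18). The expected sum of the fourth powers of its jumps is $\tilde O(1/V)$. The martingale central limit theorem gives the first limit, in both the joint and the fixed-parameter case.

*The weighted estimator.* We have $\tilde\mu-\mu=M(\mathcal O_0)/|\mathcal O_0|$. By (18), $|\mathcal O_0|/V=\mathbb P(\bar\lambda=0)+o_{\mathbb P}(1)$, and this probability is bounded below by Theorem 1. So $\tilde\mu-\mu=O_{\mathbb P}(\sqrt{\mu/V})$.

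The weights in (3) are bounded. By (17) and Theorem 2, the $(\alpha,\eta)$ block of $\mathbb E[\tilde UZ^\top]$ and its inverse are $\tilde O(1)$. The convexity argument and the expansion above thus apply to (3). Substituting $\tilde\mu$ for $\mu$ changes the normalized gradient by $\tilde O_{\mathbb P}(\sqrt{\varepsilon/V})$, which is negligible. Hence
$$\sqrt V\,I^{1/2}(\tilde\theta-\theta)=I^{1/2}\,\mathbb E[\tilde UZ^\top]^{-1}\,V^{-1/2}\int_{\mathcal O}\tilde U\,dM+o_{\mathbb P}(1).$$

The martingale $V^{-1/2}\int_{\mathcal O}\sqrt\mu\,\tilde U_\mu\,dM$ has bracket $|\mathcal O_0|/V$ and zero cross-brackets with the other coordinates. The expected sum of the fourth powers of its jumps is at most $1/(\mu V)\to0$. The other coordinates are handled as for least squares. The martingale central limit theorem and part (i) give the second limit. ∎
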